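\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Data Acquisition with Privacy-Aware Free Riders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cummings, Elzayn, Gkatzelis, Pountourakis and Ziani proposed compensating agents for their loss of privacy with the statistic computed from their data. In their model privacy costs are known, and an agent who stays out does not receive the statistic. We determine what can be learned when costs are private, the result is published to everyone, and no money changes hands.

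For every statistical task, we show that the best mechanism is equivalent, up to constant factors, to ordinary differential privacy with a single privacy parameter. This parameter depends only on the cost distribution, the number $n$ of agents and the target error. We identify it both for Bayes--Nash equilibrium and for dominant strategies. For mean estimation, suppose that a cost exceeds $t$ with probability about $t^{-a}$. The optimal squared error is then of order $(n\ln n)^{-1/3}$ for $a\le 8/5$, of order $n^{-2(a-1)/(a+2)}$ for $8/5<a<4$, and of order $1/n$ for $a>4$. We find the leading constant in all three regimes. In dominant strategies the error does not tend to zero at all when $a\le1$.
\end{abstract}

\section{Introduction}

A medical study that publishes its findings helps the patients who declined to enroll as much as those who enrolled. A recommendation system serves users who turned off tracking with a model trained on those who did not. In both cases a person who contributes data bears a privacy cost, is often not paid, and would get nearly the same benefit by staying out. How much can be learned from such people?

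Cummings et al.~\cite{CEGPZ} formalized the idea that the output of a computation can itself pay for the data. Their platform estimates a mean, gives each agent a personal level of differential privacy, and must leave each participant at least as well off as a fixed outside option. They characterize the best weighted average with Laplace noise and show that it uses every agent. Their platform knows each agent's privacy cost. With this knowledge, a fixed outside option is reasonable even for a published statistic. The platform can ask each person for what she will accept and threaten to cancel the study if anyone refuses. It never has to carry out the threat.

When costs are private, some people will refuse. The platform's only instrument is to make the result worse for everybody, and each use of that instrument adds to the error it is trying to minimize. We solve the resulting design problem, optimizing over all mechanisms and all differentially private algorithms.

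\subsection{Summary of contributions}

We keep the linear privacy costs and verifiable data of~\cite{CEGPZ}. The costs are now private, independent and identically distributed. They are bounded away from zero, and may be arbitrarily large or infinite. Section~\ref{sec:model} gives the model.

\begin{itemize}
\item In Section~\ref{sec:bayes}, we remove the incentives from the problem for \emph{every} statistical task. We define a privacy level $\kappa_n(\delta)$ that does not depend on the task. Up to constant factors, $n$ strategic agents can achieve error $\delta$ if and only if $n$ obedient agents can achieve it under $\kappa_n(\delta)$-differential privacy (Theorem~\ref{thm:bayes}). In particular, every privately learnable task can be learned from free riders. At constant error, the number of agents needed grows at most quadratically, and this is tight.
\item In the same section, we find the optimal error of mean estimation with its leading constant (Theorem~\ref{thm:mean}). When large costs are rare, it is asymptotically optimal to insist on full participation, and a finite fourth moment of the cost suffices to match the non-private error. When large costs are common, the platform should tolerate refusals, and the optimal error is of order $(n\ln n)^{-1/3}$.
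\item In Section~\ref{sec:ds}, we give the corresponding characterization for dominant strategies, again for every task (Theorem~\ref{thm:ds}). A mean can be estimated consistently in dominant strategies if and only if the cost $c$ satisfies $\liminf_{t\to\infty}t\Pr[c>t]=0$.
\end{itemize}

Table~\ref{tab} lists the rates for mean estimation. With known costs, every entry would be $1/n$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
$\Pr[c>t]\asymp t^{-a}$ & Bayes--Nash & Dominant strategies\\ \hline
$0\le a\le1$ & $(n\ln n)^{-1/3}$ & $1$\\
$1<a\le 8/5$ & $(n\ln n)^{-1/3}$ & $n^{-2(a-1)/(a+2)}$\\
$8/5<a<4$ & $n^{-2(a-1)/(a+2)}$ & $n^{-2(a-1)/(a+2)}$\\
$a\ge4$ & $1/n$ & $1/n$\\ \hline
\end{tabular}
\caption{Order of the optimal mean squared error. The case $a=0$ means that a positive fraction of the population never shares its data.}
\label{tab}
\end{table}

\section{Related work}

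Ghosh and Roth~\cite{GR} introduced the purchase of differential privacy from agents with linear costs, and Ghosh and Ligett~\cite{GL} studied endogenous participation. The closest models to ours are those of Cummings et al.~\cite{CEGPZ} and of Fallah et al.~\cite{FMMO}, who elicit private costs by means of payments. For privacy levels that are given in advance, Chaudhuri, Miagkov and Courtade~\cite{CMC} determine the minimax rate of mean estimation, and Cyffers and Ziani~\cite{CZ} study how much personalized levels can gain.

Ioannidis and Loiseau~\cite{IL} and Chessa, Grossklags and Loiseau~\cite{CGL} treat accuracy as a public good. They analyze complete-information games in which agents add their own noise. Bassily et al.~\cite{BDSZZ} study data-sharing coalitions under differential privacy, with commonly known costs and no access for outsiders. To our knowledge, the optimal error with private costs, no payments and no exclusion was not known for any task.

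Free riding is well understood when contributions are monetary. Mailath and Postlewaite~\cite{MP} show that large projects cannot be financed voluntarily, and Al-Najjar and Smorodinsky~\cite{AS} bound the average influence of an agent. Hellwig~\cite{H} and Xi and Xie~\cite{XX} show that cheap projects can be financed, the available revenue being of order $\sqrt n$. The $\sqrt n$ in our bounds has the same source. Our problem differs in two ways. First, it involves polynomially small cancellation probabilities, where the central limit approximation can give the wrong exponent. This happens for $8/5<a<2$, although the virtual values have finite variance. Second, privacy granted at one profile of reports cannot be spent at another. Dominant strategies can therefore fail here, whereas they suffice under the ex ante budget constraint of~\cite{XX}. Kuzmics and Steg~\cite{KS} study the related restriction of ex post budget balance.

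Several of our tools are standard. We use Myerson's payment identity and ironing~\cite{M}. Claim~\ref{clm:entropy} is the entropy argument behind Chang's inequality~\cite{IMR}, and Gopalan, Nisan and Roughgarden~\cite{GNR} connected public projects to the analysis of Boolean functions. Claim~\ref{clm:avg} is a form of amplification by subsampling~\cite{KLNRS}. Claim~\ref{clm:mean} is a heterogeneous counterpart of the optimality of Laplace-type noise for counts~\cite{GRS}. The unanimity mechanism is a provision-point mechanism in the sense of Bagnoli and Lipman~\cite{BL}.

\section{Differential Privacy Preliminaries}

\begin{definition}[\cite{DMNS}]
A randomized algorithm $\mathcal A$ has \emph{privacy levels} $(\eps_1,\dots,\eps_m)$ if $\Pr[\mathcal A(x)\in O]\le e^{\eps_i}\Pr[\mathcal A(x')\in O]$ for every $i$, every event $O$, and all datasets $x,x'$ that differ only in entry $i$. It is \emph{$\eps$-private} if every level can be taken equal to $\eps$.
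\end{definition}

A \emph{task} consists of a family of data distributions $P$ and a loss $\ell(P,o)\ge0$ for each output $o$. We normalize the loss of publishing nothing to $1$, and an algorithm that does worse is ignored. Thus the \emph{error} of $\mathcal A$ on $m$ data points is
\[
\min\Big\{1,\ \sup_P\ \E_{X\sim P^m}\,\ell(P,\mathcal A(X))\Big\}.
\]
Let $R(m,\eps)$ be the infimum of the error over $\eps$-private algorithms on $m$ points. This is the usual private minimax risk. The next claim relates it to unequal privacy levels.

\begin{clm}\label{clm:avg}
If an algorithm on $m$ points has levels $\eps_i\le1$ with average $\bar\eps$, then its error is at least $R(m,13\bar\eps)$.
\end{clm}

In \emph{mean estimation}, $P$ is any distribution on $[0,1]$ and $\ell(P,o)=4(o-\E_PX)^2$. The factor $4$ gives error $1$ to the uninformed guess $1/2$. Take weights $w_i\ge0$ that sum to $1$, and add Laplace noise of scale $1/\eta$ to $\sum_iw_iX_i$. This estimator has levels $w_i\eta$ and error at most $\sum_iw_i^2+8/\eta^2$. The constant $8$ cannot be improved.

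\begin{clm}\label{clm:mean}
For every $\alpha\in(0,1/2)$, a mean estimator whose levels sum to $B$ has error at least $8(1-2\alpha)^2/(B+4/\alpha)^2$.
\end{clm}

Both claims are proved in Appendix~\ref{app:prelim}. Even without privacy, the minimax squared error for the mean of $m$ Bernoulli samples is $1/(4(1+\sqrt m)^2)$~\cite{HL}, so the error is at least $(1+\sqrt m)^{-2}$. For mean estimation we therefore have
\begin{equation}\label{eq:R}
R(m,\eps)\asymp\min\{1,\ 1/m+1/(m\eps)^2\}.
\end{equation}
Here $\asymp$ means equality up to constant factors. We write $\sim$ when the ratio tends to $1$.

\section{Model}\label{sec:model}

There are $n$ agents, each holding an independent sample from $P$. Agent $i$ has a private cost $c_i\in[1,\infty]$. If the published result has error $Y$ and she is guaranteed privacy level $\eps_i$, her utility is $-Y-c_i\eps_i$. The term $-Y$ is present whether or not she participates. Her privacy cost is computed from the guarantee, even if the algorithm uses less. Since $c_i\ge1$, nobody would accept a level above $1$ in exchange for the entire benefit, and we restrict the platform to levels in $[0,1]$.

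We call $v_i=1/c_i\in[0,1]$ the agent's \emph{type}. Equivalently, she minimizes the expectation of
\[
v_iY+\eps_i .
\]
Types are i.i.d.\ and independent of the data. As in~\cite{CEGPZ,FMMO}, the privacy guarantee covers the data and not the costs. We write $v$ for a generic type and set
\[
F(z)=\Pr[v<z]=\Pr[c>1/z].
\]
The only further assumption is that $v$ is not constant. We may then fix $v_0\in(0,1]$ with $q_0:=F(v_0)\in(0,1)$. Unspecified constants may depend on $F$, but never on the task.

The interaction has three steps.
\begin{enumerate}
\item The platform commits to a mechanism.
\item Each agent sends a message, chosen on the basis of her type. One available message is to opt out, which guarantees $\eps_i=0$.
\item The mechanism maps the messages, possibly at random, to levels $\eps_1,\dots,\eps_n$. It then either runs an algorithm with these levels on the true data and publishes the output, or cancels. We let $Y$ be the error of the chosen algorithm, with $Y=1$ after a cancellation.
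\end{enumerate}
The platform minimizes $\E Y$. We consider two solution concepts.

\subsection{The Bayesian Model}
The distribution $F$ is common knowledge. We let $\OPT_n$ be the infimum of $\E Y$ over all mechanisms and all of their Bayes--Nash equilibria. Message spaces are arbitrary, and equilibria may be mixed or asymmetric. Protocols with several rounds of messages are included through their normal form.

\subsection{The Dominant-Strategy Model}
Each agent reports a type in $[0,1]$, and the report $0$ means opting out. Truthful reporting must be optimal for every type and every profile of the other reports, in expectation over the platform's coins. We let $\OPT^{\DS}_n\ge\OPT_n$ be the infimum of $\E Y$ over such mechanisms. The platform may still use $F$, but the agents need no beliefs about each other.

\section{Characterizing the Optimal Error under the Bayesian Model}\label{sec:bayes}

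\paragraph{Reducing the design problem to one function}
For a nonincreasing function $h$ on $[0,1]$, define
\[
p_h(v)=\int_0^v\big(h(z)-h(v)\big)\,dz .
\]
This expression is linear in $h$ and vanishes when $h$ is constant. Direct subtraction gives
\begin{equation}\label{eq:pmono}
0\le p_h(v')-p_h(v)\le h(v)-h(v')\qquad\text{for }v\le v'.
\end{equation}
Privacy levels play the role of payments in Myerson's identity.

\begin{clm}\label{clm:myerson}
Suppose an agent chooses among options, each with an expected error and an expected level in $[0,1]$, and that some option has level $0$. Assign optimal options to any set of types. Then there is a nonincreasing $h:[0,1]\to[0,1]$ such that each of these types $v$ gets error $h(v)$ and level $p_h(v)$. Conversely, if $h$ is nonincreasing and each report $z$ yields error $h(z)$ and level $p_h(z)$, then truthful reporting is optimal.
\end{clm}

\begin{proof}
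Let $u(v)$ be the infimum of type $v$'s disutility over all options. The function $u$ is concave, nondecreasing and $1$-Lipschitz, with $u(0)=0$. The error of an optimal option for $v$ is a supergradient of $u$ at $v$. Call it $h(v)$, and choose any supergradient in $[0,1]$ at the remaining types. Then $h$ is nonincreasing, $u(v)=\int_0^vh$, and the level is $u(v)-vh(v)=p_h(v)$. For the converse, reporting $z$ instead of $v$ adds $\int_v^z(h(t)-h(z))\,dt\ge0$ to the disutility.
\end{proof}

In any equilibrium we thus have $\E[Y\mid v_i]=h_i(v_i)$ and $\E[\eps_i\mid v_i]=p_{h_i}(v_i)$. With $h=\frac1n\sum_ih_i$ and $\bar\eps=\frac1n\sum_i\eps_i$, this gives
\begin{equation}\label{eq:budget}
\E Y=\E h(v),\qquad \E\bar\eps=\E p_h(v).
\end{equation}
An agent gives up privacy only to the extent that her report moves the error. All $n$ agents move the same error, which limits this effect. Let $\psi(t)=t\ln t-t+1\ge0$.

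\begin{clm}\label{clm:entropy}
Let $X\in[0,1]$ be a random variable with mean $x>0$, and let $r(z)=\frac1{nx}\sum_i\E[X\mid v_i=z]$. Then $\E\psi(r(v))\le\ln(1/x)/n$ and $\Var(x\,r(v))\le\E[X^2]/n$.
\end{clm}

\begin{proof}
Reweight the law of $\bv=(v_1,\dots,v_n)$ by the density $\E[X\mid\bv]/x\le1/x$. The new law has relative entropy at most $\ln(1/x)$ with respect to the old one. The old law is a product, so the relative entropies of the $n$ marginals sum to at most $\ln(1/x)$. Convexity of $\psi$ gives the first bound. The variables $\E[X\mid v_i]-x$ are projections of $X$ onto mutually orthogonal subspaces, so their variances sum to at most $\E[X^2]$. Convexity gives the second bound.
\end{proof}

This suggests the following program, in which the task does not appear:
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa_n(\delta)=\sup_r\quad&\delta\,\E p_r(v)\\
\text{s.t.}\quad&\E\psi(r(v))\le\ln(1/\delta)/n,\qquad \E r(v)=1,\\
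&r:[0,1]\to[0,1/\delta]\text{ is nonincreasing}.
\end{split}
\end{equation}
For example, let $e^{-n}\le\delta\le1/2$ and $k=\ln(1/\delta)/n$. Since $\psi(t)\le(t-1)^2$, the step function $r_0(z)=1+\sqrt k\,(\one\{z<v_0\}-q_0)$ is feasible. It satisfies $p_{r_0}(v)=v_0\sqrt k$ for $v\ge v_0$, so
\begin{equation}\label{eq:step}
\kappa_n(\delta)\ge v_0(1-q_0)\,\delta\sqrt{\ln(1/\delta)/n}.
\end{equation}

\paragraph{A family of mechanisms}
Our mechanisms post a menu. Each entry pairs a privacy level with a multiplier, and entries with more privacy carry larger multipliers. The risk of cancellation is a base rate times the product of the chosen multipliers.

Formally, take a nonincreasing $g:[0,1]\to(0,\infty)$, a base rate $x>0$ and a target error $L\in[0,1)$. Take also a symmetric, downward closed set $D\subseteq[0,1]^n$, which represents the profiles with too little data. Put
\[
W=\prod_{j\ge2}g(v_j),\qquad
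\beta=\E\big[W\,\one\{x\,g(0)W\le1\text{ and }(0,v_2,\dots,v_n)\notin D\}\big].
\]

\begin{clm}\label{clm:menu}
Suppose that for every $\bv\notin D$, some algorithm with levels $(1-L)x\beta\,p_g(v_i)$ has error at most $L$. Then $\OPT_n\le L+x(\E g(v))^n+\Pr[\bv\in D]$.
\end{clm}

\begin{proof}
Let $T(\bv)=1$ on $D$, and $T(\bv)=\min\{1,x\prod_ig(v_i)\}$ elsewhere. Let $y=L+(1-L)T$ and $h(z)=\E\,y(z,v_2,\dots,v_n)$. Both are nonincreasing. An agent who reports $z$ is guaranteed the level $p_h(z)\in[0,1]$, which is $0$ when $z=0$.

On the event in the definition of $\beta$, we have $T(z,v_2,\dots,v_n)=xg(z)W$ for every $z$. Hence $h(z)-h(z')\ge(1-L)x\beta\,(g(z)-g(z'))$ for $z\le z'$, and so $p_h\ge(1-L)x\beta\,p_g$. Outside $D$ the platform can therefore reach error at most $L$. It cancels with whatever probability makes the expected error exactly $y(\bv)$. Truthful reporting is an equilibrium by Claim~\ref{clm:myerson}, and $\E y$ obeys the stated bound.
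\end{proof}

\paragraph{A characterization for every task}
These menus match Program~\eqref{eq:kappa}, whatever is being learned.

\begin{thm}\label{thm:bayes}
For every $F$ there is a constant $C$ such that the following holds for every task, every $n$, and every $\delta$ with $e^{-n/C}\le\delta\le1/100$.
\begin{enumerate}
\item[(i)] If $\OPT_n<\delta$, then $R\big(n,\,52\,\kappa_n(\delta)\big)\le2\delta$.
\item[(ii)] If $R\big(\lceil n/C\rceil,\,\kappa_n(\delta)/C\big)<\delta$, then $\OPT_n\le4\delta$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
Part (i) combines Claims~\ref{clm:avg}, \ref{clm:myerson} and~\ref{clm:entropy}. For part (ii), we cut a good feasible $r$ at height $\delta^{-1/2}$ and build the multiplier from the piece that raises more privacy. The entropy constraint keeps the product of the multipliers from reaching its cap too often, so $\beta$ is bounded below. Appendix~\ref{app:bayes} has the full proof.
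\end{proof}

The mechanism in part (ii) uses the private algorithm as a black box. For power-law tails, the program has a closed form, which we derive in Appendix~\ref{app:tails}.

\begin{clm}\label{clm:closed}
Let $F(z)\asymp z^a$ on $(0,1]$, with $a\ge0$, and let $e^{-n}\le\delta\le1/100$. If $a=2$, assume also that $\delta\le(\ln n)^{-2}$. Then
\[
\kappa_n(\delta)\asymp\delta\sqrt{\frac{\ln(1/\delta)}n}+\Big(\frac\delta n\Big)^{1/\max\{a,1\}}.
\]
\end{clm}

The first term comes from cancelling when turnout is unusually low. The second comes from asking for so little that a single refusal is unlikely, and cancelling if one occurs.

\begin{cor}\label{cor:square}
There is a constant $C'$ such that, if $R(N,1)<\delta\le1/100$, then $\OPT_n\le4\delta$ for all $n\ge C'N^2/(\delta^2\ln(1/\delta))$.
\end{cor}

\begin{proof}
Let $m=\lceil n/C\rceil$. For large $C'$ we have $\delta\ge e^{-n/C}$ and $m\ge N$, and~\eqref{eq:step} gives $13N/m\le\kappa_n(\delta)/C$. Apply Claim~\ref{clm:avg} to algorithms that read only $N$ of the $m$ points. This gives $R(m,13N/m)\le R(N,1)<\delta$, so Theorem~\ref{thm:bayes}(ii) applies.
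\end{proof}

The square is necessary. For $a<2$, Claim~\ref{clm:closed} gives $n\kappa_n(\delta)=O(\sqrt n)$. By Theorem~\ref{thm:bayes}(i), a task that needs $m\eps=\Omega(N)$ to reach error $2\delta$ then needs $\Omega(N^2)$ agents. Selecting the most common of $e^{\Theta(N)}$ items is a standard example.

\paragraph{Finding the optimal error of mean estimation exactly}
For $q\in[0,1]$, let $V(q)=\max\{z\in[0,1]:\Pr[v\ge z]\ge q\}$ and $J(q)=qV(q)$. Let $\bar J$ be the least concave majorant of $J$. Its derivative $\phi=\bar J'$ is Myerson's ironed virtual value. Put
\[
s^2=\int_0^1\phi(q)^2\,dq .
\]

\begin{thm}\label{thm:mean}
For mean estimation, the following hold as $n\to\infty$. The conditions on $F$ refer to $z\to0$.
\begin{enumerate}
\item[(a)] If $F(z)=\Omega(z^{8/5})$, then $0<s<\infty$ and
\[
\OPT_n\sim\Big(\frac{81}{s^2\,n\ln n}\Big)^{1/3}.
\]
\item[(b)] If $F(z)\sim Az^a$ with $A>0$ and $8/5<a<4$, then
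\[
\OPT_n\sim8\Big(1+\frac2a\Big)\Big(\frac{aA}{16}\Big)^{2/(a+2)}n^{-2(a-1)/(a+2)}.
\]
\item[(c)] If $F(z)=o(z^4)$, and in particular if $\E c^4<\infty$, then $\OPT_n\sim1/n$.
\end{enumerate}
In (b) and (c), these asymptotics are attained in dominant strategies by asking everyone for the same level and cancelling if anyone refuses.
\end{thm}

\begin{proof}[Proof sketch]
Split the error into a typical part and a part due to rare, large errors. The typical part varies too little to provide incentives at leading order. If the rare part has mean $x$, the entropy bound limits the total privacy level to an explicit quantity $\Gamma(x)$. By Claim~\ref{clm:mean}, the error is then asymptotically at least $\min_x\{x+8/\Gamma(x)^2\}$. In case (a), a multiplier that is exponential in the virtual value matches this bound. Appendix~\ref{app:mean} has the full proof.
\end{proof}

For example, uniform types have $\phi(q)=1-2q$, so $\OPT_n\sim(243/(n\ln n))^{1/3}$. In our mechanism for case (a), two thirds of the error comes from deliberate cancellation and one third from noise. In all three cases the estimator is a weighted average with Laplace noise. The class of estimators chosen in~\cite{CEGPZ} thus loses nothing here, even in the leading constant.

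\section{Characterizing the Optimal Error under the Dominant-Strategy Model}\label{sec:ds}

\paragraph{A characterization for every task}
In the Bayesian menus, an agent gives up privacy at typical profiles because her report matters at rare ones. In a dominant-strategy mechanism, her report must matter at the very profile where her data is used. The relevant privacy level becomes
\[
\kappa^{\DS}_n(\delta)=\sup_{0<z\le1}\ \frac{z}{\max\{1,\ nF(z)/\delta\}}.
\]

\begin{thm}\label{thm:ds}
Theorem~\ref{thm:bayes} holds with $\OPT^{\DS}_n$ and $\kappa^{\DS}_n$ in place of $\OPT_n$ and $\kappa_n$.
\end{thm}

\begin{proof}[Proof sketch]
For part (ii), each refusal adds a fixed amount to the risk of cancellation. For part (i), we move along a path of populations that are more willing than the true one. The error stays below $\delta$ along the path, so somewhere it changes slowly. At that point the agents have little influence and give up little privacy, yet the mechanism is still accurate. Appendix~\ref{app:ds} has the full proof.
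\end{proof}

If $F(z)\asymp z^a$, then $\kappa^{\DS}_n(\delta)\asymp(\delta/n)^{1/\max\{a,1\}}$. Dominant strategies therefore lose exactly the turnout term of Claim~\ref{clm:closed}. By~\eqref{eq:R} and Theorems~\ref{thm:bayes} and~\ref{thm:ds}, each vanishing entry of Table~\ref{tab} is obtained by solving $\delta\asymp1/n+(n\kappa)^{-2}$, with $\kappa=\kappa_n(\delta)$ or $\kappa=\kappa_n^{\DS}(\delta)$. The next corollary gives the remaining entry.

\paragraph{When consistent estimation is possible}

\begin{cor}
For mean estimation, $\OPT_n=O((n\ln n)^{-1/3})$ for every $F$. If $\liminf_{t\to\infty}t\Pr[c>t]=0$, then $\OPT^{\DS}_n\to0$. Otherwise $\liminf_n\OPT^{\DS}_n>0$.
\end{cor}

\begin{proof}
The first statement follows from~\eqref{eq:R}, \eqref{eq:step} and Theorem~\ref{thm:bayes}(ii). For fixed $\delta$, the quantity $n\kappa^{\DS}_n(\delta)=\sup_z\min\{nz,\delta z/F(z)\}$ increases to $\delta\sup_zz/F(z)$. This limit is infinite exactly when $\liminf_tt\Pr[c>t]=0$. In that case, Theorem~\ref{thm:ds}(ii) gives $\limsup_n\OPT^{\DS}_n\le4\delta$ for every small $\delta$. Otherwise $n\kappa^{\DS}_n(\delta)$ is bounded uniformly in $n$ and $\delta$. By~\eqref{eq:R}, the conclusion of Theorem~\ref{thm:ds}(i) then fails for a small enough constant $\delta$.
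\end{proof}

In particular, if any positive fraction of the population never shares its data, no dominant-strategy mechanism is consistent, however large the population.

\appendix

\section{Proofs of the Main Theorems}

We use the following estimates, which are proved in Appendix~\ref{app:tails}. We write $|\cdot|$ for the Lebesgue measure of a subset of $[0,1]$, and omit the argument $v$ inside expectations.

\begin{clm}\label{clm:tails}
Let $r\ge0$ satisfy $\E r=1$ and $\E\psi(r)\le k$. Let $G(t)=\Pr[r(v)>1+t]$ and $b>1$.
\begin{enumerate}
\item[(T1)] $\E(r-1)_+=\E(1-r)_+\le\sqrt k$.
\item[(T2)] $\E(r-M)_+\le k/\ln M$ for $M>1$.
\item[(T3)] $\int_1^HG(t)^{1/b}dt=O_b\big((k/\ln H)^{1/b}H^{1-1/b}\big)$ for $H\ge2$.
\item[(T4)] If $k\le1$, then $\int_0^1G(t)^{1/b}dt$ is $O_b(\sqrt k)$ for $b<2$, is $O(\sqrt{k\ln(e/k)})$ for $b=2$, and is $O_b(k^{1/b})$ for $b>2$.
\item[(T5)] If $r$ is nonincreasing and $u(t)=|\{r>1+t\}|$, then $F(u(t))\le G(t)$ and $\E p_r\le\sqrt k+\int_0^\infty u(t)\,dt$.
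\end{enumerate}
\end{clm}

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

Take $C=\max\{16/(1-q_0),\,300/(q_0v_0)\}$. Write $\kappa=\kappa_n(\delta)$, $\Lambda=\ln(1/\delta)$ and $k=\Lambda/n\le1/C$. By~\eqref{eq:step}, $\kappa>0$.

\paragraph{Part (i)}
Take an equilibrium with $\E Y<\delta$, and let $h$ be as in~\eqref{eq:budget}. Choose $\alpha\in(0,\delta]$ so that $X=\alpha+(1-\alpha)Y$ has mean $\delta$. By Claim~\ref{clm:entropy}, the function $r=(\alpha+(1-\alpha)h)/\delta$ is feasible for Program~\eqref{eq:kappa}. Since $\delta p_r=(1-\alpha)p_h$, we obtain
\begin{equation}\label{eq:two}
\E Y\le\delta,\qquad\E\bar\eps\le2\kappa .
\end{equation}
Hence some outcome has $Y/\delta+\bar\eps/(2\kappa)\le2$. That outcome has $Y\le2\delta<1$, so it is not a cancellation, and it has $\bar\eps\le4\kappa$. Claim~\ref{clm:avg} gives $R(n,52\kappa)\le2\delta$.

\paragraph{Part (ii)}
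Let $m=\lceil(1-q_0)n/4\rceil\ge\lceil n/C\rceil$. Let $D$ be the set of profiles with fewer than $m$ types in $[v_0,1]$. A Chernoff bound gives
\begin{equation}\label{eq:short}
\Pr[\bv\in D]\le\Pr[(0,v_2,\dots,v_n)\in D]\le e^{-(1-q_0)n/16}\le\delta .
\end{equation}

We first find a feasible function that raises enough privacy from type $v_0$. For any feasible $r$, monotonicity and (T1) give $q_0(r(v_0)-1)_+\le\sqrt k$. By~\eqref{eq:pmono},
\[
\E p_r\le p_r(v_0)+(r(v_0)-1)_++\E(1-r)_+\le p_r(v_0)+2\sqrt k/q_0 .
\]
Let $P^*$ be the supremum of $p_r(v_0)$ over feasible $r$. The step function $r_0$ shows that $P^*\ge v_0\sqrt k$, so $\kappa\le3\delta P^*/(q_0v_0)$. We may therefore fix a feasible $r$ with
\begin{equation}\label{eq:v0}
\delta\,p_r(v_0)\ge q_0v_0\kappa/6 .
\end{equation}

Put $M=\delta^{-1/2}\ge10$, $r_1=\min\{r,M\}$ and $r_2=(r-M)_+$. Then $p_r=p_{r_1}+p_{r_2}$, and (T2) gives $\E r_2\le2/n$. We apply Claim~\ref{clm:menu} with $x=L=\delta$, choosing $g$ according to two cases.

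\begin{enumerate}
\item Suppose $p_{r_1}(v_0)\ge p_r(v_0)/2$. Let $\tilde r=r_1+\E r_2$, which has mean $1$. We have $\E\psi(\tilde r)\le\E\psi(r)$. This is trivial if $\E r_2=0$. Otherwise, convexity gives $\E\psi(r)-\E\psi(\tilde r)\ge\E[(\ln\tilde r)(r_2-\E r_2)]$. The right side is the covariance of two nonincreasing functions, so it is nonnegative.

Let $g=(7+\tilde r)/8$. Then $\E g=1$, $g(0)\le M$ and $\E\psi(g)\le k/8$. Hence $\E W=1$ and $\E[W\ln W]\le\Lambda/8$. Since $t\ln t\ge-1/e$,
\[
\E[W\one\{W>M\}]\le\frac{\Lambda/8+1/e}{\Lambda/2}<0.42 .
\]
When $W\le M$ we have $xg(0)W\le1$. With~\eqref{eq:short}, this gives $\beta\ge1-0.42-M\delta>1/3$.

\item Suppose $p_{r_2}(v_0)\ge p_r(v_0)/2$. Let $g=1+r_2/8$. Then $(\E g)^n\le e^{1/4}<1.3$ and $xg(0)\le\delta+1/8\le1/4$. Also $W\ge1$, and $\Pr[W>4]<1/3$ by Markov's inequality. Hence $\beta\ge2/3-\delta>1/3$.
\end{enumerate}

In both cases $p_g(v_0)\ge p_r(v_0)/16$. By~\eqref{eq:pmono} and~\eqref{eq:v0}, every type $z\ge v_0$ satisfies
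\[
(1-L)x\beta\,p_g(z)\ge\delta\,p_r(v_0)/50\ge\kappa/C .
\]
Outside $D$ there are at least $\lceil n/C\rceil$ agents of such types. Run the assumed $(\kappa/C)$-private algorithm on that many of them. Claim~\ref{clm:menu} gives $\OPT_n\le\delta+1.3\delta+\delta\le4\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

Define
\[
\Gamma(x)=\begin{cases}s\,x\sqrt{\tfrac23\,n\ln n}&\text{in case (a)},\\[2pt] n\,\big(x/(An)\big)^{1/a}&\text{in case (b)},\end{cases}
\qquad\rho_n=\min_{x>0}\Big\{x+\frac8{\Gamma(x)^2}\Big\}.
\]
Differentiation shows that $\rho_n$ equals the expression in the theorem, and that the minimizer $x_n$ is a constant multiple of $\rho_n$.

\paragraph{Virtual values in case (a)}
Let $U$ be uniform on $[0,1]$. We have $V(q)\ge z$ if and only if $q\le\Pr[v\ge z]$. So we may take $v=V(U)$, and $J$ is upper semicontinuous. We abbreviate $\phi(U)$ to $\phi$.

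Since $F(V(q))\le1-q$, the hypothesis gives $V(q)\le C_1(1-q)^{5/8}$ for some constant $C_1$. Hence $\bar J(q)\le\min\{q,\,C_1(1-q)^{5/8}\}$, because the right side is a concave majorant of $J$. It follows that $\E\phi=0$ and that $-C_1(1-q)^{-3/8}\le\phi(q)\le1$. Thus $s<\infty$. Also $s>0$, since $J$ is not identically zero. As $\phi$ is nonincreasing, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:event}
-\E[\phi\one_{\mathcal E}]\le\bar J(1-\Pr[\mathcal E])\le C_1\Pr[\mathcal E]^{5/8}.
\end{equation}

We need two standard facts about ironing, which we prove to cover arbitrary $F$. First, every nonincreasing $h:[0,1]\to[0,1]$ satisfies
\begin{equation}\label{eq:iron}
\E p_h\le-\E[\phi\,h(v)].
\end{equation}
Indeed, let $u_t=|\{h>t\}|$ and $\pi_t=\Pr[h(v)\le t]$. Then $p_h(v)=\int_0^1u_t\one\{h(v)\le t\}\,dt$. Since $h(v)\le t$ implies $v\ge u_t$, we have $u_t\le V(\pi_t)$. Therefore $u_t\pi_t\le\bar J(\pi_t)=-\E[\phi\one\{h(v)>t\}]$. Integrating over $t$ proves~\eqref{eq:iron}.

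Second, for every $M>0$ there is a bounded nondecreasing $f$ with
\begin{equation}\label{eq:f}
f(v)=\max\{\phi,-M\}\ \text{ almost surely},\qquad\E p_{-f}=\E[\phi f(v)].
\end{equation}
For all but countably many $t$, the function $\bar J(q)-tq$ has a unique maximizer $q(t)$. The function $J(q)-tq$ attains the same maximum, and can do so only at $q(t)$. If $q(t)>0$, set $z_t=V(q(t))$. Comparison with $q=0$ gives $z_t\ge t$. The point $\Pr[v\ge z_t]\ge q(t)$ is then also a maximizer, so it equals $q(t)$. If $q(t)=0$, set $z_t=2$. Define $f(z)=-M+\int_{-M}^1\one\{z\ge z_t\}\,dt$. Almost surely, $v\ge z_t$ if and only if $U\le q(t)$, that is, if and only if $\phi\ge t$. This gives the first identity. For the second, $\E p_{-f}=\int_{-M}^1z_tq(t)\,dt=\int_{-M}^1\E[\phi\one\{U\le q(t)\}]\,dt=\E[\phi f(v)]$.

\paragraph{Upper bound in case (a)}
Fix $\gamma\in(0,1)$ and a large $M$, and take $f$ from~\eqref{eq:f}. Let $\mu=\E p_{-f}$ and $\sigma^2=\Var f(v)$. By dominated convergence, $\mu\to s^2$ and $\sigma\to s$ as $M\to\infty$. We apply Claim~\ref{clm:menu} with $x=x_n$ and
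\[
\lambda=\frac1\sigma\sqrt{\frac{2(1-\gamma)\ln(1/x)}n},\qquad g=\frac{e^{-\lambda f}}{\E e^{-\lambda f}},\qquad D=\Big\{\bv:\sum_ip_{-f}(v_i)<(1-\gamma)n\mu\Big\}.
\]
Here $\beta$ is the probability of its defining event when $v_2,\dots,v_n$ are drawn independently from the law reweighted by $g$. Under that law, $\ln g(v_j)$ has mean $\lambda^2\sigma^2/2+O(\lambda^3)$ and variance $O(\lambda^2)$. So $\ln W$ has mean $(1-\gamma+o(1))\ln(1/x)$ and variance $O(\ln(1/x))$. By Chebyshev's inequality, $xg(0)W\le1$ with probability $1-o(1)$. Reweighting changes the mean of $p_{-f}$ by $O(\lambda)$. By Hoeffding's inequality, the event $(0,v_2,\dots,v_n)\in D$ has probability $e^{-\Omega(n)}$ under both laws. Hence $\beta\to1$ and $\Pr[\bv\in D]=e^{-\Omega(n)}$.

Outside $D$, use the Laplace estimator with
\[
w_i=\frac{p_{-f}(v_i)}{\sum_jp_{-f}(v_j)}=O(1/n),\qquad\eta=(1-\gamma)^2x\lambda n\mu .
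\]
Its error is at most $L=8/\eta^2+O(1/n)=o(1)$, uniformly outside $D$. Its levels are at most $(1-\gamma)x\lambda\,p_{-f}(v_i)$. The mean value theorem gives $p_g\ge(1-O(\lambda))\lambda\,p_{-f}$, so Claim~\ref{clm:menu} applies for large $n$. It yields $\OPT_n\le x+8/\eta^2+O(1/n)$. Since $\ln(1/x)\sim\frac13\ln n$, we have $\eta\sim(1-\gamma)^{5/2}\frac{\mu}{\sigma s}\Gamma(x)$. Letting $\gamma\to0$ and $M\to\infty$ gives $\limsup_n\OPT_n/\rho_n\le1$.

\paragraph{Upper bounds in cases (b) and (c)}
Given $\eps$, put $L=1/n+8/(n\eps)^2$ and $z=\eps/(1-L)$. If all reports are at least $z$, give everyone level $\eps$ and use the unweighted Laplace estimator, cancelling just enough to make the expected error $L$. Otherwise give everyone level $0$ and cancel. Truthfulness is dominant by Claim~\ref{clm:myerson}, and the expected error is at most $L+nF(z)$.

In case (b), the choice $\eps=\Gamma(x_n)/n$ gives $(1+o(1))\rho_n$, because $1/n=o(\rho_n)$. In case (c), the choice $\eps=K/\sqrt n$ gives $(1+8/K^2+o(1))/n$ for every fixed $K$. The non-private lower bound $(1+\sqrt n)^{-2}$ completes case (c).

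\paragraph{Lower bounds: the common step}
Consider any sequence of equilibria with $\delta:=\E Y\le2\rho_n$. The non-private bound gives $\delta\ge1/(4n)$. Let $B=\E\sum_i\eps_i=n\E p_h$. Fix $K>1$ and write
\[
Y'=Y\one\{Y\le K\delta\},\qquad Y''=Y-Y',\qquad\delta'=\E Y',\qquad\delta''=\E Y''.
\]
Let $h'(z)=\frac1n\sum_i\E[Y'\mid v_i=z]$, and define $h''$ likewise. Then $h(v)=h'(v)+h''(v)$ almost surely. If $\delta''=0$, all terms involving $h''$ below vanish.

The event $Y\le K\delta$ has probability at least $1-1/K$. Apply Claim~\ref{clm:mean} and Jensen's inequality on this event. For every $\alpha\in(0,1/2)$, we get
\begin{equation}\label{eq:jensen}
\delta'\ge(1-1/K)^3\,\frac{8(1-2\alpha)^2}{(B+4/\alpha)^2}.
\end{equation}
In particular $B=\Omega(\rho_n^{-1/2})$, which tends to infinity. We show below that
\begin{equation}\label{eq:key}
B\le(1+o(1))\,\Gamma(\delta'')+o(\rho_n^{-1/2}).
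\end{equation}
The last term is $o(B)$, so $B\le(1+o(1))\Gamma(\delta'')$. Substituting in~\eqref{eq:jensen} gives
\[
\delta=\delta''+\delta'\ge(1-o(1))(1-1/K)^3(1-2\alpha)^2\rho_n .
\]
Letting $K\to\infty$ and $\alpha\to0$ proves the theorem. It remains to establish~\eqref{eq:key}.

\paragraph{Proof of~\eqref{eq:key} in case (a)}
Here $\rho_n^{-1/2}\asymp(n\ln n)^{1/6}$. By~\eqref{eq:iron}, $B\le-n\E[\phi h']-n\E[\phi h'']$. Since $\E[Y'^2]\le K\delta^2$, Claim~\ref{clm:entropy} and Cauchy--Schwarz bound the first term by $s\delta\sqrt{Kn}=o(\rho_n^{-1/2})$.

For the second term, let $r=h''/\delta''$ and $k=\ln(1/\delta'')/n$. Claim~\ref{clm:entropy} gives $\E\psi(r)\le k$. Write $r-1=\omega+(r-2)_+$, where $\omega=\min\{r-1,1\}$. By~\eqref{eq:event} and (T3),
\[
-n\delta''\,\E[\phi\,(r-2)_+]\le C_1n\delta''\int_1^{1/\delta''}G(t)^{5/8}dt=O\big(n^{3/8}\rho_n^{5/8}\big)=o(\rho_n^{-1/2}).
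\]
Next, $\psi(t)\ge(t-1)^2/(2\max\{1,t\})$. This gives $\E\omega^2\le4k$, and also $\E[\omega^2\one\{|\omega|\le\gamma\}]\le2(1+\gamma)k$ for $\gamma\in(0,1)$. Let $s_M^2=\E[\phi^2\one\{|\phi|>M\}]$. Splitting first on whether $|\omega|\le\gamma$, and then on whether $|\phi|>M$, we obtain
\[
-\E[\phi\,\omega]\le s\sqrt{2(1+\gamma)k}+2s_M\sqrt k+4Mk/\gamma .
\]
Multiply by $n\delta''$. For fixed $M$ and $\gamma$, the last term becomes $O(1)$. Since $\delta''\le2\rho_n$ and $t\sqrt{\ln(1/t)}\le1$ on $(0,1]$,
\[
n\delta''\sqrt k\le\delta''\sqrt{n\ln(1/(2\rho_n))}+2\rho_n\sqrt n=(1+o(1))\,\delta''\sqrt{\tfrac13\,n\ln n}+o(\rho_n^{-1/2}).
\]
As $\gamma$ and $s_M$ can be made arbitrarily small, \eqref{eq:key} follows.

\paragraph{Proof of~\eqref{eq:key} in case (b)}
Put $\zeta=n^{-3/(a+2)}$, so that $\zeta\asymp\rho_n^{-1/2}/n\asymp(\rho_n/n)^{1/a}$. Let $r=h/\delta$ and $k=\ln(1/\delta)/n=O(\ln n/n)$. Fix $\xi\in(0,1)$. By Claim~\ref{clm:entropy}, (T5) and the bound $F(z)=\Omega(z^a)$,
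\[
\frac Bn\le\delta\sqrt k+O(\delta)\int_0^1G^{1/a}+O(\delta)\int_1^{\xi/\delta}G^{1/a}+\int_\xi^1u_t\,dt,\qquad u_t=|\{h>t\}|.
\]
By (T4), the first two terms are $O\big(\rho_n(n^{-1/2}+n^{-1/a})\ln n\big)$. This is $o(\zeta)$. For the part with $n^{-1/a}$, the reason is that $a>1$. For the part with $n^{-1/2}$, the reason is that
\[
\frac{2(a-1)}{a+2}+\frac12>\frac3{a+2}\quad\Longleftrightarrow\quad a>\frac85 .
\]
By (T3), the third term is $O(\xi^{1-1/a}\zeta)$ for large $n$, with a constant that does not depend on $\xi$.

For $t\ge\xi$ we have $F(u_t)\le\Pr[h(v)>t]\le\delta/\xi\to0$. So $u_t\to0$ uniformly, and $Au_t^a\le(1+o(1))\Pr[h(v)>t]$. H\"older's inequality bounds the fourth term by $(1+o(1))(\E(h-\xi)_+/A)^{1/a}$. For large $n$ we have $h'\le K\delta\le\xi/2$. Applying (T2) to $h''/\delta''$ gives
\[
\E(h-\xi)_+\le\E(h''-\xi/2)_+\le\frac{\delta''\ln(1/\delta'')}{n\ln(\xi/(2\delta''))}=(1+o(1))\frac{\delta''}n .
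\]
The fourth term is thus at most $(1+o(1))\Gamma(\delta'')/n$. Since $\xi$ is arbitrary, \eqref{eq:key} follows. \qed

\subsection{Proof of Theorem~\ref{thm:ds}}\label{app:ds}

Write $\kappa=\kappa^{\DS}_n(\delta)$, and keep $C$ and $m$ from Appendix~\ref{app:bayes}.

\paragraph{Part (i)}
Let $y(\bv)$ be the expected error at the profile $\bv$, and suppose $\E y<\delta$. Apply Claim~\ref{clm:myerson} with the other reports fixed. It shows that $y$ is nonincreasing in each coordinate. With~\eqref{eq:pmono}, it also gives
\begin{equation}\label{eq:dspay}
\E[\eps_i\mid\bv]\le\int_0^1\big(y(z,\bv_{-i})-y(1,\bv_{-i})\big)\,dz\qquad\text{at every profile }\bv .
\end{equation}

We have $\delta/n\le\kappa\le1$, so $\lambda:=\delta/(n\kappa)\le1$. By the definition of $\kappa$, $F(z)\ge\lambda z$ whenever $\kappa<z\le1$. For $t\in[0,\lambda]$, let $\E_t$ refer to i.i.d.\ types that equal $1$ with probability $1-t$ and $\max\{U,\kappa\}$ with probability $t$, where $U$ is uniform on $[0,1]$. Such a type is below $z$ with probability $0$ for $z\le\kappa$, and with probability $tz\le F(z)$ for $\kappa<z\le1$. It therefore stochastically dominates the true type. Hence $\Phi(t)=\E_t\,y$ lies in $[0,\delta]$ for all $t\in[0,\lambda]$.

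The function $\Phi$ is a polynomial, and the product rule gives
\[
\Phi'(t)=\sum_i\E_t\big[y(\max\{U,\kappa\},\bv_{-i})-y(1,\bv_{-i})\big].
\]
Replacing $\max\{U,\kappa\}$ by $U$ changes each summand by at most $\kappa$. By~\eqref{eq:dspay}, $\E_t\sum_i\eps_i\le n\kappa+\Phi'(t)$. The mean value theorem gives a point $t$ with $\Phi'(t)\le\delta/\lambda=n\kappa$. At that point, both inequalities of~\eqref{eq:two} hold under $\E_t$. As before, $R(n,52\kappa)\le2\delta$.

\paragraph{Part (ii)}
The ratio that defines $\kappa$, evaluated at $v_0$, is at least $v_0$ times its value at any $z>v_0$. So some $z\le v_0$ has ratio at least $v_0\kappa/2$. Let $K=\max\{1,\lceil nF(z)/\delta\rceil\}$. Then $z/K\ge v_0\kappa/4$.

Say that an agent refuses if she reports less than $z$. With $j$ refusals, put $T_j=1$ if $n-j<m$, and $T_j=\min\{1,j/K\}$ otherwise. The mechanism produces expected error $y_j=\delta+(1-\delta)T_j$. Agents who refuse get level $0$, and all others get level $z(y_{j+1}-y_j)$. Truthfulness is dominant by Claim~\ref{clm:myerson}.

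We check that the error $y_j$ can be produced. If $T_j=1$, the platform cancels. If $T_j<1$, then $T_{j+1}-T_j\ge1/K$. At least $m$ agents then have level at least $z/(2K)\ge\kappa/C$. The platform runs the assumed algorithm on $\lceil n/C\rceil$ of them, and cancels with the probability that brings the expected error to $y_j$. Finally, \eqref{eq:short} gives $\E Y\le\delta+nF(z)/K+\delta\le3\delta$. \qed

\section{Proofs of Supporting Claims}

\subsection{Proofs of Claims~\ref{clm:avg} and~\ref{clm:mean}}\label{app:prelim}

\begin{proof}[Proof of Claim~\ref{clm:avg}]
Permute the data uniformly at random before running the algorithm. The error is unchanged, since the data are i.i.d. Fix an event $O$ and datasets $x,x'$ that differ in one entry. Let $b_j$ and $b_j'$ be the probabilities of $O$ under $x$ and $x'$, given that this entry is sent to position $j$. Let $\bar b$ and $\bar b'$ be their averages over $j$.

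Privacy gives $b_j\le e^{\eps_j}b_j'\le(1+(e-1)\eps_j)\,b_j'$. Exchanging positions $j$ and $l$ shows that $b_j'\le e^{\eps_j+\eps_l}b_l'$ for all $l$, so $b_j'\le e^2\bar b'$. Hence $\bar b\le(1+(e-1)e^2\bar\eps)\,\bar b'\le e^{13\bar\eps}\,\bar b'$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:mean}]
Take Bernoulli data with mean $\theta\in[1/2-\alpha,1/2+\alpha]$. Let $f_\theta$ be the density of the output with respect to a fixed dominating measure. Let $f_{i,0}$ and $f_{i,1}$ be the densities given $X_i=0$ and $X_i=1$. Then $\partial_\theta f_\theta=\sum_i(f_{i,1}-f_{i,0})$. Privacy gives
\[
|f_{i,1}-f_{i,0}|\le\tanh(\eps_i/2)\,(f_{i,1}+f_{i,0})\le\eps_if_\theta/(1-2\alpha).
\]
So $|\partial_\theta f_\theta|\le B_1f_\theta$, where $B_1=B/(1-2\alpha)$.

Draw $\theta$ from the symmetric triangular density $\pi$ on this interval, and put $\tau=\int|\pi'|=2/\alpha$. Let $\Delta=\theta-o$, where $o$ is the output, and let $\sigma^2=\sup_\theta\E_\theta\Delta^2$. We may assume that $\sigma$ is finite. For each $o$, integration by parts gives
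\[
\int\pi f_\theta\,d\theta=-\int\Delta\,\partial_\theta(\pi f_\theta)\,d\theta,\qquad
\int2|\Delta|\,\pi f_\theta\,d\theta=-\int\Delta|\Delta|\,\partial_\theta(\pi f_\theta)\,d\theta .
\]
Integrating over $o$ yields $1\le B_1\E|\Delta|+\tau\sigma$ and $2\E|\Delta|\le(B_1+\tau)\sigma^2$. The first inequality also implies $1\le(B_1+\tau)\sigma$. Therefore
\[
2\le B_1(B_1+\tau)\sigma^2+2\tau\sigma\le(B_1+2\tau)^2\sigma^2 .
\]
It follows that $4\sigma^2\ge8(1-2\alpha)^2/(B+4/\alpha)^2$. The right side is below $1$, so it also bounds the error.
\end{proof}

\subsection{Proofs of Claims~\ref{clm:tails} and~\ref{clm:closed}}\label{app:tails}

\begin{proof}[Proof of Claim~\ref{clm:tails}]
(T1) follows from Pinsker's inequality. (T2) follows from the bound $\psi(t)\ge(\ln M)(t-M)_+$, which holds by convexity.

Since $\psi'=\ln$, we have $\int_0^\infty\ln(1+t)\,G(t)\,dt\le k$. For any interval $I$, H\"older's inequality then gives
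\[
\int_IG(t)^{1/b}\,dt\le k^{1/b}\Big(\int_I\big(\ln(1+t)\big)^{-1/(b-1)}dt\Big)^{1-1/b}.
\]
For $I=[1,H]$, the inner integral is $O_b(H(\ln H)^{-1/(b-1)})$, which proves (T3). For (T4), use $G\le1$ on $[0,\sqrt k]$ and take $I=[\sqrt k,1]$, where $\ln(1+t)\ge t/2$. The inner integral is $O_b(k^{(b-2)/(2b-2)})$ for $b<2$, is $O(\ln(e/k))$ for $b=2$, and is $O_b(1)$ for $b>2$.

For (T5), monotonicity shows that $v<u(t)$ implies $r(v)>1+t$, so $F(u(t))\le G(t)$. Also $p_r(v)\le(1-r(v))_++\int_0^1(r(z)-1)_+\,dz$. The last integral equals $\int_0^\infty u$, and (T1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:closed}]
Let $k=\ln(1/\delta)/n$. For the lower bound, \eqref{eq:step} gives the first term, and that term dominates when $a\le1$. For $a>1$, choose $z\asymp(\delta/n)^{1/a}$ with $F(z)\le\delta/n$. Let $r=1/\delta$ on $[0,z)$. On $[z,1]$, let $r$ be the constant in $[0,1]$ that makes $\E r=1$. Then $\E\psi(r)=\E[r\ln r]\le F(z)\ln(1/\delta)/\delta\le k$, so $r$ is feasible. Its objective value is at least $(1-F(z))(1-\delta)z\ge z/2$.

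For the upper bound, let $r$ be feasible and apply (T5). If $a\le1$, then $u=O(G)$, and (T1) gives $\E p_r=O(\sqrt k)$. If $a>1$, then $u=O(G^{1/a})$ and $u$ vanishes beyond $1/\delta$. By (T3), $\delta\int_1^{1/\delta}u=O((\delta/n)^{1/a})$. It remains to bound $\delta\int_0^1u$ by (T4). For $a<2$ this is $O(\delta\sqrt k)$. For $a>2$ it is $O(\delta k^{1/a})=O((\delta/n)^{1/a})$. For $a=2$ it is $O(\delta\sqrt{k\ln n})$, which is $O(\sqrt{\delta/n})$ when $\delta\le(\ln n)^{-2}$.
\end{proof}

\end{document}
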